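# CONSISTENCY OF ISOTONIC MODAL REGRESSION: A SHORT PROOF IN THE INTERIOR AND A CORRECTION AT THE ENDPOINTS

Claude

*Autonomous unpublished manuscript*

Sager and Thisted (1982, Theorem 1) state that, under seven assumptions, their estimator of a nondecreasing modal regression is almost surely uniformly consistent on $[0,1]$. We show by example that this statement is false: the estimator can be inconsistent at an endpoint. Under the same seven assumptions we give a short proof of uniform consistency on every closed subinterval of $(0,1)$. The proof also gives uniform consistency on all of $[0,1]$ once the estimator is clipped between the naive modes of the first and last columns of data. Its only probabilistic estimate is one application of Markov's inequality. The original conclusion, for the unclipped estimator, is proved under two further conditions: uniform local unimodality of the densities, and a somewhat stronger restriction on the fineness of the grid.

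*AMS subject classifications.* Primary 62G05; secondary 62G20, 60F15.

*Key words and phrases.* Isotonic regression, mode, consistency, boundary behavior, counterexample.

## 1. Introduction.

Suppose that a response observed at $t\in[0,1]$ has a density whose mode $\theta(t)$ is continuous and nondecreasing in $t$. Sager and Thisted (1982) estimate $\theta(\cdot)$ by laying a grid of squares over the data and drawing a curve $\hat\theta_n(\cdot)$ through the nondecreasing path of squares with the largest product of counts. Their paper is regarded as the origin of modal regression; see Feng, Fan and Suykens (2020) for the later history. Its main theorem asserts that, under Assumptions 1–7 below,

$$\sup_{0\le t\le1}|\hat\theta_n(t)-\theta(t)|\to0\quad\text{almost surely.}\tag{1}$$

The inclusion of the endpoints sets (1) apart from related results on order-restricted estimation.

EXAMPLES. (i) Hanson, Pledger and Wright (1973) and Robertson and Wright (1975) prove uniform consistency of isotonic regressions away from the boundary.

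(ii) The maximum likelihood estimator of a nonincreasing density is inconsistent at the origin (Woodroofe and Sun, 1993).

(iii) Isotonic least squares can be inconsistent at the extreme design points (see Babii and Kumar, 2019, Appendix A). Restricting the range of the fit is a known device in that setting (Luss and Rosset, 2017).

The modal estimator turns out to be no exception. **Assertion (1) is false under Assumptions 1–7, so the theorem cannot be proved as published.** The gap follows display (9) of the 1982 paper. There an error exceeding $3\varepsilon$ at one point is said to force an error of $2\varepsilon$ on an interval whose length is bounded below. But monotonicity propagates an overestimate only to the right, and near $t=1$ there is no room for this. The same applies to an underestimate near $t=0$.

Section 2 describes the estimator and the assumptions. Section 3 contains the short proof. Under Assumptions 1–7 alone, it gives uniform consistency in the interior, and it gives the full conclusion (1) for a clipped estimator. Section 4 proves (1) for the original estimator under two further conditions. Section 5 gives the counterexample and can be read directly after Section 2.

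We know of no earlier proof other than the 1982 argument, and of no earlier correction. From that argument we keep the comparison of the optimal path with a reference path along $\theta(\cdot)$, and the use of monotonicity to spread an error over many columns. The simplification lies in the treatment of the counts. Sager and Thisted control the ratio of each count to its own expectation. That ratio is unstable for squares of small probability, so they repartition every column into rectangles of equal probability, cover light squares by runs of rectangles, and prove three lemmas about the resulting sets. We divide all counts in a column by one number, which does not change the optimal path, and use a tail bound that can be summed over all the squares. No second partition, covering, or distinction between light and heavy squares is needed. No result of the 1982 paper is used.

## 2. The estimate.

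We observe $(t_i,X_i)$, $i=1,\dots,n$, where $t_1,t_2,\dots$ are fixed points of $[0,1]$. Given an integer $m=m(n)$, put $I_1=[0,1/m]$ and $I_j=((j-1)/m,j/m]$ for $2\le j\le m$. A *row* is an interval $J=(l/m,(l+1)/m]$ with $l$ an integer. The sets $I_j\times J$ are the *squares* of column $j$. Let $N(S)$ be the number of observations in the square $S$, let $n_j$ be the number in column $j$, and let $n_{\min}=\min_j n_j$.

A *path* consists of one square from each column, with rows nondecreasing from left to right. Let $\hat M_1,\dots,\hat M_m$ be any path maximizing $\prod_jN(\hat M_j)$. The Sager–Thisted estimator $\hat\theta_n$ is any continuous nondecreasing function whose graph meets every $\hat M_j$, with $(0,\hat\theta_n(0))\in\hat M_1$ and $(1,\hat\theta_n(1))\in\hat M_m$.

Let $u_n$ be the height of the center of a square with the largest count in the first column, and define $v_n$ likewise for the last column. These are the naive modes of the two columns. The *clipped estimator* is

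$$\tilde\theta_n(t)=\operatorname{median}\{u_n,\ \hat\theta_n(t),\ v_n\}.$$

It is continuous and nondecreasing, and it involves no new tuning constant.

The following are the hypotheses of Sager and Thisted, with their numbering.

ASSUMPTIONS.

1. The variables $X_1,X_2,\dots$ are independent, and $X_i$ has distribution $P_{t_i}$.
2. Each $P_t$, $0\le t\le1$, has a specified Lebesgue density $p_t$.
3. Each $p_t$ has a unique mode $\theta(t)$. For every $\varepsilon>0$ there is a $\delta>0$, the same for all $t$, such that $p_t(\theta(t))>p_t(x)+\delta$ whenever $|x-\theta(t)|>\varepsilon$.
4. The functions $x\mapsto p_t(\theta(t)-x)$ are equicontinuous at $0$.
5. The function $\theta$ is continuous and nondecreasing.
6. $\sum_n m\lambda^{n_{\min}/m}<\infty$ for every $\lambda\in(0,1)$.
7. $m\to\infty$.

Assumption 6 forces $n_{\min}\ge1$ for all large $n$, and we consider only such $n$.

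## 3. $X_t$ continuous, mode well separated.

THEOREM 1. *Under Assumptions 1–7, with probability one,*

(a) $\sup_{a\le t\le b}|\hat\theta_n(t)-\theta(t)|\to0$ *whenever* $0<a<b<1$;

(b) $\sup_{0\le t\le1}|\tilde\theta_n(t)-\theta(t)|\to0$.

The plan is to rescale the counts so that, up to a uniformly small error, every square scores at most 1. Squares on the true curve will score about 1, and squares far from it will score less by a fixed amount. An optimal path can then afford only $o(m)$ far squares.

Write $h(t)=p_t(\theta(t))$. Assumption 3 gives a constant $c>0$ with $h(t)\ge c$ for all $t$. Assumption 4 gives an $r>0$ such that each $p_t$ is at least $h(t)-1$ on an interval of length $r$, so $h(t)\le B:=1+1/r$.

DEFINITION 1. For a square $S$ in column $j$, put

$$H_j=\frac1m\sum_{i\le n:\ t_i\in I_j}h(t_i),\qquad W(S)=\frac{N(S)}{H_j},\qquad w(S)=E\,W(S).$$

Let $e_n=\sup_S|W(S)-w(S)|$, the supremum being over all squares. Call $S$ *$\varepsilon$-far* if $|x-\theta(t)|>\varepsilon$ for all $(t,x)\in S$, and *$\varepsilon$-near* if $|x-\theta(t)|\le\varepsilon$ for all $(t,x)\in S$.

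Since every path uses each column once, the optimal path also maximizes the product of the scores $W$. For $S=I_j\times J$,

$$w(S)=\frac{\sum_{t_i\in I_j}\int_Jp_{t_i}(x)\,dx}{\sum_{t_i\in I_j}\int_Jh(t_i)\,dx}\tag{2}$$

is a weighted average of $p_t(x)/h(t)$ over points of $S$. Hence $0\le w(S)\le1$. Since $c\le h\le B$, Assumptions 3 and 4 give the following, with constants free of $n$:

$$\text{for each }\varepsilon>0\text{ there is }\gamma\in(0,1)\text{ such that }w\le1-\gamma\text{ on }\varepsilon\text{-far squares;}\tag{3}$$

$$\text{for each }\kappa>0\text{ there is }\eta>0\text{ such that }w\ge1-\kappa\text{ on }\eta\text{-near squares.}\tag{4}$$

The one lemma we need uses the exponential method of Chernoff (1952). We apply it to the function $\cosh-1$, which vanishes at the origin, so that the bound for $S$ is proportional to $w(S)$. For much finer bounds on infinitely many cell frequencies under identically distributed sampling, see Kontorovich and Painsky (2024).

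LEMMA 1. *Under Assumptions 1–3, for $0<\nu\le1$,*

$$P[e_n>\nu]\le(1+2/c)\,m^2\exp\{-c\nu^2n_{\min}/(4m)\}.$$

PROOF. Let $S$ lie in column $j$. Put $Z=N(S)-EN(S)$, $s=\nu/2$ and $y=s^2H_j$. The count $N(S)$ is a sum of independent Bernoulli variables with total mean $H_jw(S)$. The inequalities $1+z\le e^z$ and $e^{\pm s}-1\mp s\le s^2$ therefore give $Ee^{\pm sZ}\le e^{yw(S)}$. By convexity,

$$E[\cosh(sZ)-1]\le e^{yw(S)}-1\le w(S)(e^y-1).$$

If $|W(S)-w(S)|>\nu$, then $s|Z|>2y$, and so $\cosh(sZ)-1\ge\frac12(e^y-e^{-y})^2\ge\frac12(e^y-1)^2$. Markov's inequality yields

$$P[\,|W(S)-w(S)|>\nu\,]\le\frac{2w(S)}{e^y-1}.$$

Now $H_j\ge cn_j/m$. Thus $y\ge y_0:=c\nu^2n_{\min}/(4m)$, and the sum of $w(S)$ over column $j$ is $n_j/H_j\le m/c$. Summing over all squares gives $(e^{y_0}-1)P[e_n>\nu]\le2m^2/c$. Adding $P[e_n>\nu]\le m^2$ completes the proof. ∎

PROOF OF THEOREM 1. With $\lambda=e^{-c\nu^2/8}$, the bound in Lemma 1 is a constant times the square of the $n$th term in Assumption 6, so it is summable. By the Borel–Cantelli lemma, $e_n\to0$ almost surely. Fix an outcome for which $e_n\to0$.

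Let $E_j$ be the square containing $(j/m,\theta(j/m))$. By Assumptions 5 and 7 these squares form a path, and for each $\eta>0$ they are eventually all $\eta$-near. By (4), $a_n:=\min_jW(E_j)\to1$.

Fix $\varepsilon>0$, take $\gamma$ from (3), and let $k_n(\varepsilon)$ be the number of $\varepsilon$-far squares in the optimal path. Once $e_n\le\gamma/2$,

$$a_n^m\le\prod_jW(E_j)\le\prod_jW(\hat M_j)\le(1+e_n)^m(1-\gamma/2)^{k_n(\varepsilon)}.\tag{5}$$

Taking $m$th roots shows that

$$k_n(\varepsilon)/m\to0.\tag{6}$$

Given $t<1$, choose $t'\in(t,1]$ with $\theta(t')<\theta(t)+\varepsilon$. Suppose that $\hat\theta_n(t)>\theta(t)+3\varepsilon$ and $1/m<\varepsilon$. Then each $\hat M_j$ with $I_j\subset[t,t']$ lies above the level $\theta(t)+2\varepsilon$ and so is $\varepsilon$-far. There are at least $m(t'-t)-2$ such squares, which contradicts (6) for large $n$. This argument and its mirror image give

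$$\limsup_n\hat\theta_n(t)\le\theta(t)\quad(0\le t<1),\qquad\liminf_n\hat\theta_n(t)\ge\theta(t)\quad(0<t\le1).\tag{7}$$

Recall Pólya's elementary lemma: nondecreasing functions that converge pointwise on a compact interval to a continuous function converge uniformly. (Take a finite partition on which the increments of the limit are small, and use monotonicity between the partition points.) With (7), this proves (a).

A square with the largest count in the first column has score at least $a_n$. By (3), for each $\varepsilon>0$ it is eventually not $\varepsilon$-far. Hence $u_n\to\theta(0)$, and similarly $v_n\to\theta(1)$. So $\tilde\theta_n$ differs by $o(1)$, uniformly in $t$, from the truncation of $\hat\theta_n$ to the range $[\theta(0),\theta(1)]$. This truncation preserves (7) and supplies the two missing inequalities at $t=0$ and $t=1$. Thus $\tilde\theta_n\to\theta$ at every point of $[0,1]$, and Pólya's lemma proves (b). ∎

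## 4. $X_t$ continuous, locally unimodal.

Clipping is unnecessary under the following additional conditions.

ASSUMPTIONS.

6′. For some $\alpha>0$, $\sum_nm\lambda^{n_{\min}/m^{1+\alpha}}<\infty$ for every $\lambda\in(0,1)$.

8\. For some $\rho>0$, every $p_t$ is nondecreasing on $[\theta(t)-\rho,\theta(t)]$ and nonincreasing on $[\theta(t),\theta(t)+\rho]$.

Assumption 6′ holds, for instance, if $n_{\min}$ is at least a constant multiple of $n/m$ and $m=O(n^\beta)$ with $\beta<1/2$. Assumption 8 permits secondary modes at distance more than $\rho$ from the primary one.

THEOREM 2. *Under Assumptions 1–7, 6′ and 8, assertion* (1) *holds.*

The idea is to lower the end of the optimal path to a row just above $\theta(1)$. Each square that is moved can lose only a sampling error, while each far square gains a fixed amount.

PROOF. Lemma 1 with $\nu=m^{-\alpha/2}$, Assumption 6′ and the Borel–Cantelli lemma show that, almost surely, $e_n\le m^{-\alpha/2}$ for all large $n$. Fix such an outcome; then (5)–(7) hold. Let $K_n(\varepsilon)$ count the squares of the optimal path lying wholly above the level $\theta(1)+\varepsilon$. These squares are $\varepsilon$-far and form a final segment of the path.

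Let $0<\varepsilon<\rho/2$ and take $\gamma$ from (3). By (4), choose $\eta\in(0,\varepsilon/2)$ so that $w\ge1-\gamma/2$ on $3\eta$-near squares. We claim that, for large $n$,

$$K_n(\varepsilon)\le(16/\gamma)\,e_nK_n(\eta).\tag{8}$$

Replace each square $S$ counted by $K_n(\eta)$ with the lowest square $S'$ of the same column lying wholly above $\theta(1)+\eta$. The result is again a path. By (6), only the last $o(m)$ columns are involved. For large $n$ we therefore have $\theta(t)\ge\theta(1)-\eta$ in those columns, and also $2/m\le\eta$. Each $S'$ is then $3\eta$-near, so $w(S')\ge1-\gamma/2$, and $1/2\le W(S')\le2$ for large $n$.

If $S$ is counted by $K_n(\varepsilon)$, then $w(S)\le w(S')-\gamma/2$ by (3). If it is not, then

$$0<x-\theta(t)\le\varepsilon+\eta+1/m<\rho$$

throughout $S$ and $S'$, so $w(S)\le w(S')$ by (2) and Assumption 8. It follows that $W(S)/W(S')$ is at most $1+4e_n-\gamma/4$ in the first case and at most $1+4e_n$ in the second. The optimal product is positive by (5), so the unchanged factors cancel when we compare the two paths. Optimality gives

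$$1\le\prod\frac{W(S)}{W(S')}\le\exp\{4e_nK_n(\eta)-\gamma K_n(\varepsilon)/4\},$$

which is (8).

Apply (8) again with $\eta$ in place of $\varepsilon$, and so on, $q$ times in all, where $q>2/\alpha$ is a fixed integer. Since every $K_n$ is at most $m$, we obtain $K_n(\varepsilon)=O(me_n^q)\to0$. Thus $K_n(\varepsilon)=0$ eventually. Because $(1,\hat\theta_n(1))\in\hat M_m$ and $\varepsilon$ is arbitrarily small, $\limsup_n\hat\theta_n(1)\le\theta(1)$. Raising an initial segment of the path in the same way gives $\liminf_n\hat\theta_n(0)\ge\theta(0)$. Now (7) and Pólya's lemma yield (1). ∎

## 5. A counterexample.

THEOREM 3. *There are continuous densities $p_t$, design points $t_i$ and integers $m(n)$ satisfying Assumptions 1–7 and 6′, with $\theta\equiv0$, such that almost surely $\hat\theta_n(1)\to1$ along a fixed subsequence. This holds for every choice of optimal path and of $\hat\theta_n$.*

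In the $k$th column from the right we place a narrow secondary peak near $x=1/k$. The path that climbs these peaks loses little in total. A path that leaves them for good cannot come back down to the mode, and it loses more.

PROOF. *The densities.* Let $g(x)=\max(1-|x|,0)$. For $m=2^s$, $s\ge1$, and $1\le k\le m$, let $J_k$ be the row of width $1/m$ containing $1/k$. Then $J_k\subset(0,1]$, every point of $J_k$ is less than $2/k$, and the midpoint of $J_k$ is at least $1/(2k)$. Choose a continuous function $f_{m,k}$, equal to $g$ off $J_k$, such that

$$g(x)\le f_{m,k}(x)\le1-\frac{x^2}{40}\quad(x\in J_k),\qquad m\int_{J_k}f_{m,k}\ge1-\frac1{10k^2}.\tag{9}$$

This is possible because $1-x^2/40$ exceeds both $g(x)$ and $1-1/(10k^2)$ on $J_k$. The integral $A_{m,k}$ of $f_{m,k}$ over the line lies in $[1,2]$.

At $t=1-(2k-1)/(2m)$, the midpoint of the $k$th column from the right, set $p_t=f_{m,k}/A_{m,k}$. Different pairs $(s,k)$ give different points $t$. For all other $t$, set $p_t=g$. For every $t$ and $x$,

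$$\min(x^2,1)/80\le p_t(0)-p_t(x)\le|x|.$$

Hence Assumptions 2–5 hold with $\theta\equiv0$.

*The design.* Take independent observations in stages. Stage $s$ consists of $L_s=2^{2s^2}$ observations at each of the $2^s$ column midpoints of the grid with $m=2^s$. Let $n^{(s)}\le2^{s+1}L_s$ be the total sample size at the end of stage $s$. Put $m(n)=2^s$ for $n^{(s)}\le n<n^{(s+1)}$, and $m(n)=1$ for $n<n^{(1)}$.

When $m(n)=2^s$ we have $n_{\min}\ge L_s$. Apart from finitely many terms, the series in Assumption 6 and in Assumption 6′ with $\alpha=1$ are therefore bounded by

$$\sum_sn^{(s+1)}\,2^s\,\lambda^{L_s/4^s}<\infty.$$

So Assumptions 1, 6, 6′ and 7 hold as well.

*The counts.* Let $n=n^{(s)}$ and $m=2^s$, with $s\ge2$. For the square $S$ in row $J$ of the $k$th column from the right, put

$$\hat F(S)=\frac{mA_{m,k}N(S)}{L_s},\qquad F(S)=m\int_Jf_{m,k}\in[0,1].$$

The optimal paths are exactly those that maximize $\prod\hat F$.

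Earlier stages contribute at most $n^{(s-1)}\le4L_s/m^3$ to $N(S)$. Stage $s$ contributes a binomial count with mean $L_sF(S)/(mA_{m,k})$. By Chebyshev's inequality, this count differs from its mean by more than $L_s/m^3$ with probability at most $m^6/L_s$. Only $2m^2$ squares have positive probability, and $\sum_s2m^8/L_s<\infty$. By the Borel–Cantelli lemma, almost surely $\sup_S|\hat F(S)-F(S)|\le10/m^2$ for all large $s$. Then, uniformly over paths,

$$\Big|\prod\hat F-\prod F\Big|\le(1+10/m^2)^m-1\to0.\tag{10}$$

*The optimal path.* For each $k$, mark the square in row $J_k$ of the $k$th column from the right. The marked squares form a path, and by (9) this path has

$$\prod F\ge1-\sum_{k\ge1}\frac1{10k^2}=1-\frac{\pi^2}{60}>0.83.$$

Now consider any path whose last square is unmarked. Let $k\ge1$ be the number of columns after its last marked square, with $k=m$ if it has none. On an unmarked square, $F$ is the mean of $g$ over the row. If $k<m$, the last $k$ squares are unmarked and lie in row $J_{k+1}$ or higher, so each has $F\le1-1/(2k+2)$. If $k=m$, every square is unmarked and has $F\le1-1/(2m)$. In either case,

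$$\prod F\le\Big(1-\frac1{4k}\Big)^k\le e^{-1/4}<0.78.$$

By (10), almost surely no such path is optimal once $s$ is large. Therefore $\hat M_m$ lies in row $J_1=(1-1/m,1]$, and $\hat\theta_{n^{(s)}}(1)\to1$, whereas $\theta(1)=0$. ∎

Thus, under Assumptions 1–7, Theorem 1(a) cannot be extended to $[0,1]$, and the clipping in Theorem 1(b) cannot be omitted. Nor can Assumption 8 be deleted from Theorem 2. We make no claim about whether Theorem 2 holds without Assumption 6′.
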